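# Counting the Local Minimizers and M-Eigenpairs of Biquadratic Cauchy Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive definiteness of a biquadratic Cauchy tensor can be read off from its generating vectors. This paper asks how many local minimizers the associated spherical biquadratic program has. We first classify the M-eigenpairs of a positive definite $m\times n$ Cauchy tensor by sign changes, and show that one sufficiently large generating entry forces a unique local minimizer. For clustered generating vectors, we then count all real M-eigenpairs and find their Morse indices. There are exactly $(D(m,n)-1)/2$, where $D(m,n)$ is a Delannoy number, and exactly $\binom{m+n-2}{m-1}$ are local minimizers. Furthermore, the biquadratic Hilbert tensor has this same number of local minimizers when $m,n$ are large and comparable, and we find all their values asymptotically. Finally, each of these minimizers attracts an open set of starting points of the proximal alternating minimization algorithm.

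## 1 Introduction

Minimizing a biquadratic form over two unit spheres is a basic nonconvex problem, with applications to elasticity and quantum entanglement. In this paper, we study the local solutions of the biquadratic polynomial program (BPP)
$$
\min\ f(\mathbf x,\mathbf y)=\mathcal A\mathbf{xyxy}\quad\text{s.t.}\quad \|\mathbf x\|=\|\mathbf y\|=1,\ \ \mathbf x\in\mathbb R^m,\ \mathbf y\in\mathbb R^n. \tag{1}
$$
Its KKT points are the M-eigenpairs of $\mathcal A$ [13], and it is NP-hard in general [11].

Structured tensors are a natural place to look for easier instances. Qi et al. [12] introduced biquadratic Cauchy tensors, with entries $1/(c_i+c_k+d_j+d_l)$, and characterized their complete positivity. Chen, Chen and Qi [1] characterized their positive definiteness. They also studied convergence to KKT points of the proximal alternating minimization (PAM) algorithm of [2], and tested it on Cauchy tensors. This raises a question: *how many KKT points and local minimizers does a positive definite biquadratic Cauchy tensor have?*

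Friedland and Ottaviani [4] counted the complex critical points of a generic partially symmetric tensor. Their formula does not determine the real ones. Du, Liu and Song [3] gave a procedure for computing all real M-eigenpairs of a given tensor, and Lasserre [10] studied forms on one sphere without spurious local minima. For matrices, the closest results are the oscillation theorem of Gantmacher and Krein [5] and the asymptotics of the smallest Hilbert eigenvalue due to Widom and Wilf [15]. We know of no earlier count, or sharp estimate of the smallest M-eigenvalue, for biquadratic Cauchy tensors.

Our counts come from distributing the zeros of one extremal polynomial between two factors. The number of such factorizations is classical, and shared zeros also govern critical points of linear convolutional networks [9]. The difficulty here is that neither the Euclidean constraints nor a general Cauchy form is invariant under exchanging zeros. The main contributions are the following.

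**(1)** Every M-eigenpair has an oscillation type, and all $mn$ types occur (Theorem 1). One sufficiently large generating entry makes the local minimizer unique (Theorem 2).

**(2)** For clustered generating vectors, we count all M-eigenpairs by type and Morse index (Theorem 3). A relative spread of at most $\frac12(m+n)^{-3}$ already guarantees at least $\binom{m+n-2}{m-1}$ local minimizers (Theorem 4).

**(3)** For large Hilbert tensors of comparable dimensions, we find the exact number of local minimizers and their asymptotic values (Theorem 5). In the square case, all but an exponentially small fraction exceed the optimum by more than 8% (Corollary 1). Each of them attracts PAM locally (Theorem 6).

Section 2 collects notation and classical facts. Section 3 treats general positive definite Cauchy tensors, Section 4 the clustered case, and Section 5 the Hilbert tensor. Section 6 concerns PAM, and Section 7 closes with open questions.

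## 2 Preliminaries

Throughout, $m,n\ge2$, $N=m+n-2$ and $[N]=\{1,\dots,N\}$. By [1, Theorem 2], a biquadratic Cauchy tensor is positive definite exactly when, after reordering,
$$c_1<\dots<c_m,\qquad d_1<\dots<d_n,\qquad c_1+d_1>0.$$
We always assume this. With $p_{\mathbf x}(s)=\sum_i x_ie^{-c_is}$ and $q_{\mathbf y}(s)=\sum_j y_je^{-d_js}$, we have, as in [12],
$$
f(\mathbf x,\mathbf y)=\sum_{i,j,k,l}\frac{x_iy_jx_ky_l}{c_i+c_k+d_j+d_l}=\int_0^\infty p_{\mathbf x}^2\,q_{\mathbf y}^2\,ds .
$$

Write $f=\mathbf x^\top A(\mathbf y)\mathbf x=\mathbf y^\top A'(\mathbf x)\mathbf y$ with symmetric matrices $A,A'$. An **M-eigenpair** consists of unit vectors with $A(\mathbf y)\mathbf x=\lambda\mathbf x$ and $A'(\mathbf x)\mathbf y=\lambda\mathbf y$. All counts identify the four pairs $(\pm\mathbf x,\pm\mathbf y)$. Thus M-eigenpairs are the critical points of
$$\hat f=\frac{f(\mathbf x,\mathbf y)}{\|\mathbf x\|^2\|\mathbf y\|^2}\quad\text{on }\mathbb{RP}^{m-1}\times\mathbb{RP}^{n-1}.$$
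A critical point is **nondegenerate** if its Hessian is nonsingular. Its **index** is the number of negative Hessian eigenvalues.

We use the following classical facts. Zero entries are ignored when counting sign changes.

**(F1)** [5] If all minors of a square matrix are positive, its eigenvalues are simple. An eigenvector for the $(r+1)$-th largest has a nonzero first entry and exactly $r$ sign changes.

**(F2)** [8] The number of real zeros of $p_{\mathbf x}\not\equiv0$, with multiplicity, is at most the number of sign changes of $\mathbf x$. A sequence of convergent integrals $\big(\int_0^\infty e^{-c_is}g(s)\,ds\big)_i$ has at most as many sign changes as $g$.

**(F3)** (Harish-Chandra–Itzykson–Zuber [7]) For $\mathbf a,\mathbf t\in\mathbb R^k$,
$$
\det(e^{-a_it_j})=C_k\Delta(\mathbf a)\Delta(\mathbf t)H_{\mathbf a}(\mathbf t),\qquad H_{\mathbf a}(\mathbf t)=\int_{U(k)}e^{-\operatorname{tr}(\operatorname{diag}(\mathbf a)U\operatorname{diag}(\mathbf t)U^*)}dU.
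$$
Here $\Delta$ is the Vandermonde product, $C_k\neq0$, and $dU$ is Haar probability measure. In particular $H_{\mathbf a}>0$. If $0\le a_i\le\varepsilon$ and $t_j\ge0$, then $e^{-\varepsilon\sum t_j}\le H_{\mathbf a}(\mathbf t)\le1$.

The standard formulas for Laguerre and Legendre polynomials used below are in [14].

## 3 Oscillation of M-eigenvectors of biquadratic Cauchy tensors

An M-eigenpair has **type** $(r,r')$ if $\mathbf x$ has $r$ sign changes and $\mathbf y$ has $r'$.

**Theorem 1.** *Let $\mathcal A$ be a positive definite biquadratic Cauchy tensor.*

(i) *At an M-eigenpair of type $(r,r')$, the functions $p_{\mathbf x}$ and $q_{\mathbf y}$ have exactly $r$ and $r'$ real zeros, all simple and positive.*

(ii) *Every type with $0\le r<m$ and $0\le r'<n$ occurs.*

(iii) *A local minimizer has type $(m-1,n-1)$, and each of its blocks is globally optimal when the other is fixed.*

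*Proof.* By the integral Cauchy–Binet formula, a minor of $A(\mathbf y)$ is the integral of a product of two determinants of the form in (F3) against a positive measure. The two determinants have the same sign, so the minor is positive. By (F1), $\mathbf x$ has $r$ sign changes exactly when $\lambda$ is the $(r+1)$-th largest eigenvalue of $A(\mathbf y)$.

Now $\lambda x_i=\int_0^\infty e^{-c_is}p_{\mathbf x}q_{\mathbf y}^2\,ds$. By (F2), $p_{\mathbf x}$ has at least $r$ sign changes on $(0,\infty)$ and at most $r$ real zeros. The same argument applies to $\mathbf y$, proving (i).

For (ii), let $\phi(\mathbf y)$ be the eigenvector of $A(\mathbf y)$ with $r$ sign changes and first entry $1$. Define $\phi'(\mathbf x)$ similarly using $r'$. These maps are continuous on projective spaces, hence bounded. By Brouwer's theorem, $\phi'\circ\phi$ has a fixed point $\mathbf y$ in the hyperplane $y_1=1$. Normalizing $(\phi(\mathbf y),\mathbf y)$ gives the required pair.

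Finally, a local minimizer of a Rayleigh quotient is an eigenvector for the smallest eigenvalue. This gives (iii). ∎

Next, we show that a unique local minimizer is possible in every dimension.

**Theorem 2.** *Fix $\mathbf c$ and $d_1,\dots,d_{n-1}$. If $d_n$ is sufficiently large, then (1) has exactly one local minimizer.*

*Proof.* Put $L=d_n$ and $\mathbf y=(\mathbf y',y_n)$. Constants $C$ are independent of $L$. We have
$$f=y_n^2\,g(\mathbf x)+2y_n\langle\mathbf y',\mathbf b(\mathbf x)\rangle+f_0(\mathbf x,\mathbf y'),$$
where $g=\int_0^\infty p_{\mathbf x}^2e^{-2Ls}ds$, $b_j=\int_0^\infty p_{\mathbf x}^2e^{-(L+d_j)s}ds$, and $f_0$ is a fixed positive definite biquadratic form.

Parametrize $\mathbf x$ linearly by the Taylor polynomial $P$, of degree at most $m-1$, of $L^{m-1}p_{\mathbf x}(s/L)$. Let $\mathbf x^0$ satisfy $p_{\mathbf x^0}(s)=s^{m-1}+O(s^m)$. As $L\to\infty$, the linear map $P\mapsto\mathbf x$ tends to $P\mapsto P_{m-1}\mathbf x^0$, where $P_{m-1}$ is the coefficient of $s^{m-1}$. Taylor's theorem gives
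$$|L^{m-1}p_{\mathbf x}(s/L)-P(s)|\le C\|P\|L^{-1}s^me^{Cs/L}.$$
Hence, as quadratic forms in $P$,
$$L^{2m-1}g\to\int_0^\infty P^2e^{-2s}ds,\qquad L^{2m-1}b_j\to\int_0^\infty P^2e^{-s}ds .$$
In particular, $\|\mathbf b\|\le Cg$. Also $g(\mathbf x)\le C/L$ for unit $\mathbf x$.

Let $(\mathbf x,\mathbf y)$ be a local minimizer with value $\lambda$. By Theorem 1(iii), $\lambda\le g(\mathbf x)\le C/L$. The first $n-1$ rows of $A'(\mathbf x)\mathbf y=\lambda\mathbf y$ then give $\|\mathbf y'\|\le Cg(\mathbf x)$. Rescale $\mathbf y$ so that $y_n=1$. By Theorem 1(iii) again,
$$g(\mathbf x)-Cg(\mathbf x)^2\le f(\mathbf x,\mathbf y)\le f(\mathbf x^0/\|\mathbf x^0\|,\mathbf y)\le CL^{1-2m}+Cg(\mathbf x)^2 .$$
Thus $g(\mathbf x)\le CL^{1-2m}$, so $P$ is bounded. Since $\|\mathbf x\|=1$, $|P_{m-1}|$ is bounded away from zero.

All local minimizers therefore lie in a fixed ball of the chart in which $P_{m-1}=1$ and $\mathbf y=(L^{1/2-m}\boldsymbol\eta,1)$. On that ball, $L^{2m-1}\hat f$ converges in $C^2$ to the strongly convex function
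$$\|\mathbf x^0\|^{-2}\Big(\int_0^\infty P^2e^{-2s}ds+f_0(\mathbf x^0,\boldsymbol\eta)\Big).$$
For large $L$ there is thus at most one local minimizer, and a global minimizer exists. ∎

## 4 Cauchy tensors with clustered generating vectors

Define the **spread** of $\mathcal A$ by
$$\kappa=\frac{(c_m-c_1)+(d_n-d_1)}{c_1+d_1}.$$
Scaling both generating vectors only scales $f$, so we assume $c_1+d_1=\frac12$ in this section. With $\bar c_i=c_i-c_1$ and $\bar d_j=d_j-d_1$,
$$
f=\int_0^\infty\Big(\sum_i x_ie^{-\bar c_is}\Big)^2\Big(\sum_j y_je^{-\bar d_js}\Big)^2e^{-s}ds,\qquad \bar c_m+\bar d_n=\frac\kappa2. \tag{2}
$$
The Delannoy numbers are
$$D(r,r')=\sum_{k=0}^{\min(r,r')}D_k(r,r'),\qquad D_k(r,r')=\frac{(r+r'-k)!}{k!\,(r-k)!\,(r'-k)!}.$$
Their generating function is $1/(1-X-Y-XY)$.

We first solve a limiting problem. Its uniqueness step is a case of the uniqueness of $\sigma$-orthogonal polynomials, which goes back to Ghizzetti and Ossicini [6]. A short proof is included.

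**Lemma 1.** *On pairs of monic real polynomials of degrees $r,r'$, let $J(P,Q)=\int_0^\infty P^2Q^2e^{-s}ds$. All critical points of $J$ are nondegenerate. There are $D(r,r')$ of them, and $D_k(r,r')$ have index $k$.*

*Proof.* At a critical point, $P$ is an orthogonal polynomial for $Q^2e^{-s}$, and conversely. Each therefore has simple real zeros, which serve as local coordinates.

Let $\tau_1<\dots<\tau_l$ be the distinct zeros of $R=PQ$, with multiplicities $\mu_i\in\{1,2\}$. Label each one according to whether it belongs to $P$ only, to $Q$ only, or to both. There are $D_k(r,r')$ label sequences with $k$ common zeros. Put
$$B_i=\int_0^\infty\frac{R^2e^{-s}}{s-\tau_i}ds,\qquad B_{ij}=\int_0^\infty\frac{R^2e^{-s}}{(s-\tau_i)(s-\tau_j)}ds .$$
The critical equations are $B_i=0$ for all $i$, and
$$B_j-B_i=(\tau_j-\tau_i)B_{ij}. \tag{3}$$
So $B_{ij}=0$ for $i\ne j$ at a critical point, and the Hessian of $J$ is block diagonal. An unshared zero contributes $2B_{ii}>0$. A common zero contributes
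$$B_{ii}\begin{pmatrix}2&4\\4&2\end{pmatrix},$$
which has one positive and one negative eigenvalue. The index is therefore $k$.

It remains to show that each label sequence gives exactly one solution in the chamber $\tau_1<\dots<\tau_l$. Fix the multiplicities. The polynomial $E(\boldsymbol\tau)=\int_0^\infty R^2e^{-s}ds$ is coercive, and $\partial_iE=-2\mu_iB_i$. Thus $\dot\tau_i=B_i$ is its negative gradient flow for a constant metric. Every trajectory is bounded and converges, by Łojasiewicz's theorem on analytic gradient flows.

By (3), the chamber is invariant and
$$\tfrac{d}{dt}\log(\tau_{i+1}-\tau_i)=B_{i,i+1}.$$
The right side is positive at every point with $\tau_i=\tau_{i+1}$, so a trajectory in the chamber cannot converge to its boundary. At each critical point in the chamber, the Hessian of $E$ is diagonal and positive, so its basin is open. These basins partition a connected set. Hence there is exactly one. ∎

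**Theorem 3.** *For all $m,n\ge2$ there is $\kappa_0>0$ such that every positive definite biquadratic Cauchy tensor with $\kappa\le\kappa_0$ has the following properties.*

(i) *All M-eigenpairs are nondegenerate. There are $D(r,r')$ of type $(r,r')$, and $D_k(r,r')$ of these have index $N-r-r'+k$.*

(ii) *There are exactly $(D(m,n)-1)/2$ M-eigenpairs, including exactly $\binom{N}{m-1}$ local minimizers and one local maximizer.*

*Proof.* It suffices to show that the conclusions eventually hold along any sequence of tensors with $\kappa\to0$.

*Step 1: coordinates.* Let $O_0,\dots,O_{m-1}$ be the monic orthogonal polynomials for the counting measure on $\{-\bar c_i\}$, with norms $\nu_k$. Minimality gives $\nu_{k+1}\le\|zO_k(z)\|\le\kappa\nu_k$. Put $w_k=\nu_k^{-2}$ and $\zeta_k=\sum_ix_iO_k(-\bar c_i)$. Then
$$\|\mathbf x\|^2=\sum_k w_k\zeta_k^2,\qquad \frac{w_{k+1}}{w_k}\to\infty,\qquad \sum_i x_ie^{-\bar c_is}=\sum_k\zeta_k\psi_k(s),$$
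where $\psi_k(s)=w_k\sum_iO_k(-\bar c_i)e^{-\bar c_is}$.

The number $\psi_k(s)$ is the leading coefficient of the degree $k$ least squares fit to $z\mapsto e^{zs}$ at the nodes. By Cramer's rule and Cauchy–Binet, it is a convex combination of $k$-th divided differences, with weights proportional to squared Vandermonde products. Hence
$$e^{-\kappa s}s^k/k!\le\psi_k(s)\le s^k/k! .$$

Define coordinates $\boldsymbol\eta$ for $\mathbf y$ in the same way. By (2), the coefficients of $f$ in these coordinates converge to those of the positive definite biquadratic form
$$\int_0^\infty P^2Q^2e^{-s}ds,\qquad P=\sum_k\zeta_k\frac{s^k}{k!},\quad Q=\sum_k\eta_k\frac{s^k}{k!}.$$

*Step 2: limits of critical points.* Write $f=\boldsymbol\zeta^\top M(\boldsymbol\eta)\boldsymbol\zeta$. Criticality in $\boldsymbol\zeta$ means that $(M\boldsymbol\zeta)_k=\mu w_k\zeta_k$ for all $k$ and some $\mu>0$. Normalize $\boldsymbol\zeta,\boldsymbol\eta$ to unit length. Pass to a subsequence on which they converge and each $\mu w_k$ has a limit in $[0,\infty]$.

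If this limit is $0$, then $(M\boldsymbol\zeta)_k\to0$. If it is $\infty$, then $\zeta_k\to0$. Since $\boldsymbol\zeta^\top M\boldsymbol\zeta$ has a positive limit, some index $r$ has a finite positive limit. All smaller indices then have limit $0$, and all larger ones have limit $\infty$. Positivity also shows that $\zeta_r\not\to0$.

Thus the limiting $P$ has degree exactly $r$ and is orthogonal to all lower degrees for the weight $Q^2e^{-s}$. The same holds for $Q$, with some degree $r'$. Up to scaling, the limit is a critical point from Lemma 1.

*Step 3: persistence.* Near such a limit, use the chart $\zeta_r=\eta_{r'}=1$. There $(M\boldsymbol\zeta)_r$ is positive and bounded away from zero. The critical equations are
$$
(M\boldsymbol\zeta)_k-\frac{w_k}{w_r}(M\boldsymbol\zeta)_r\zeta_k=0\quad(k<r),\qquad 
\zeta_k-\frac{w_r}{w_k}\frac{(M\boldsymbol\zeta)_k}{(M\boldsymbol\zeta)_r}=0\quad(k>r), \tag{4}
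$$
together with their analogues for $\boldsymbol\eta$. This system converges in $C^1$. Its limiting Jacobian is block triangular, with one identity block and one block equal, up to scaling, to the Hessian of $J$. By Lemma 1 and the inverse function theorem, a fixed small neighborhood eventually contains exactly one solution. By Step 2, there are eventually no other critical points.

*Step 4: indices.* Put $S=\sum_k(w_k/w_r)\zeta_k^2$. At the solution of (4), we have $S\to1$, $\nabla S=O(1)$, and $\partial_kS\to0$ for $k<r$. Moreover,
$$\nabla^2\log S=2S^{-1}\operatorname{diag}(w_k/w_r)-S^{-2}\nabla S\,\nabla S^\top .$$
The same holds for $\boldsymbol\eta$.

Split the Hessian of $\log\hat f$ into the coordinates below $r,r'$ and those above. The first diagonal block tends to the Hessian of $\log J$, and the mixed block is bounded. All $N-r-r'$ eigenvalues of the second diagonal block tend to $-\infty$. Taking a Schur complement gives nondegeneracy and the stated index.

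In $\boldsymbol\zeta$ alone, the same calculation gives index $m-1-r$. So $A(\mathbf y)$ has exactly $m-1-r$ eigenvalues below $\lambda$, and similarly for $A'(\mathbf x)$. The type is therefore $(r,r')$, proving (i).

Index $0$ requires $(r,r',k)=(m-1,n-1,0)$, and index $N$ requires $r=r'=0$. Finally, the identity
$$\frac1{1-X-Y-XY}-\frac1{(1-X)(1-Y)}=\frac{2XY}{(1-X-Y-XY)(1-X)(1-Y)}$$
gives $\sum_{r<m,\,r'<n}D(r,r')=(D(m,n)-1)/2$. ∎

**Example 1.** A sufficiently clustered $3\times3$ Cauchy tensor has $31$ real M-eigenpairs. The numbers with indices $0,1,2,3,4$ are $6,12,9,3,1$. For comparison, the generic complex count from [4] is $61$.

The proof gives no value for $\kappa_0$. For the existence of the local minimizers, an explicit polynomial bound suffices.

**Theorem 4.** *If $\kappa\le\frac1{2(m+n)^3}$, then (1) has at least $\binom N{m-1}$ local minimizers.*

*Proof.* Let $\ell_k$ be the Laguerre polynomials, orthonormal for $e^{-s}ds$. Let $0=s_0<\dots<s_{N-1}$ be the zeros of $s\ell_N'(s)$, and put $s_N=\infty$. Consider the compact set
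$$\Omega=\Big\{\boldsymbol\xi:\ s_{k-1}\le\xi_k\le s_k\ (k\in[N]),\quad \Sigma:=\sum_k\xi_k\le N^2+N\Big\}.$$
The zeros of $\ell_N$ have sum $N^2$ and form an interior point $\boldsymbol\xi^*$.

Write $\prod_k(s-\xi_k)=(-1)^NN!\,(\ell_N+S)$ with $\deg S<N$. We claim that $\int_0^\infty S^2e^{-s}ds\ge1/N$ on $\partial\Omega$. If $\Sigma=N^2+N$, the coefficient of $\ell_{N-1}$ in $S$ is $\pm1$. Otherwise $S(s_j)=-\ell_N(s_j)\neq0$ for some $j<N$. The Christoffel–Darboux identity
$$\sum_{k=0}^N\ell_k^2=(N+1)\ell_N^2+s\ell_N'(\ell_N'-\ell_N)$$
gives $\sum_{k<N}\ell_k(s_j)^2=N\ell_N(s_j)^2$. The claim follows from Cauchy–Schwarz.

Fix $I\subset[N]$ with $|I|=m-1$. By (F3), we may define $\mathbf x(\boldsymbol\xi)$ through
$$\sum_i x_ie^{-\bar c_is}=H_{\bar{\mathbf c}}(\boldsymbol\xi_I,s)\prod_{k\in I}(s-\xi_k).$$
Expanding the determinant shows that $x_i$ is a nonzero constant times $H_{\bar{\mathbf c}\setminus\bar c_i}(\boldsymbol\xi_I)$. Define $\mathbf y(\boldsymbol\xi)$ similarly from $I^c$. By (2) and the bounds in (F3), there is $C>0$, independent of $\boldsymbol\xi$, such that
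$$\hat f=C\int_0^\infty(\ell_N+S)^2e^{-s}W\,ds,\qquad e^{-\kappa(s+\Sigma)}\le W\le e^{\kappa\Sigma}.$$
At $\boldsymbol\xi^*$, this gives $\hat f\le Ce^{\kappa N^2}$.

Under the probability density proportional to $(\ell_N+S)^2e^{-s}$, the mean of $s$ is at most $4N+2$. Indeed, that number bounds the absolute row sums of the Laguerre Jacobi matrix of order $N+1$. Jensen's inequality therefore gives
$$\hat f\ge C(1+1/N)e^{-\kappa(N^2+5N+2)}\quad\text{on }\partial\Omega .$$
Since $\kappa(2N^2+5N+2)\le1/(N+2)<\log(1+1/N)$, the minimum over $\Omega$ is attained in the interior. There the zeros are simple and are local coordinates on the product of projective spaces. We obtain a local minimizer of (1), and the positions of its zeros determine $I$. ∎

## 5 The biquadratic Hilbert tensor

The generating vectors $c_i=i-\frac34$ and $d_j=j-\frac34$ give the Hilbert tensor $a_{ijkl}=1/(i+j+k+l-3)$. Its spread is $2N$, so Section 4 does not apply. Here
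$$f=\int_0^1P^2Q^2dt,\qquad P=\sum_i x_it^{i-1},\quad Q=\sum_j y_jt^{j-1}.$$

Fix $\delta>0$ and assume $\min(m-1,n-1)\ge\delta N$. In this section, constants and error terms are uniform once $\delta$ is fixed, and polynomials carry the $L^2[0,1]$ norm. As in the matrix case [15], we compare coefficient norms with values at $t=-1$.

Put $z=1/(1+t)$ and $R_{\boldsymbol\omega}(t)=\prod_{k=1}^N(1-\omega_k(1+t))$. Give $P$ the factors with $k\in I$, where $|I|=m-1$, and give $Q$ the others. By Parseval's identity,
$$\log\hat f=\log\|R_{\boldsymbol\omega}\|^2-\Psi_I(\boldsymbol\omega),\qquad \Psi_I=\log G(\boldsymbol\omega_I)+\log G(\boldsymbol\omega_{I^c}), \tag{5}$$
where
$$G(\boldsymbol\omega)=\frac1\pi\int_0^\pi\prod_k\big(1-4\omega_k(1-\omega_k)\sin^2(\phi/2)\big)\,d\phi .$$
A zero $\xi$ corresponds to $\omega=1/(1+\xi)$, and then $\omega(1-\omega)=v(\xi):=\xi/(1+\xi)^2$.

**Lemma 2.** *Fix $\varepsilon>0$. Let $\boldsymbol\omega\in[0,1]^l$ with $l\le N$ and $V=\sum_k\omega_k(1-\omega_k)\ge\varepsilon N$. Then $G(\boldsymbol\omega)\sim(4\pi V)^{-1/2}$ uniformly as $N\to\infty$. For large $N$, $\log G$ is holomorphic on the complex unit ball about $\boldsymbol\omega$, and there*
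$$|\log G(\boldsymbol\omega+\mathbf a)-\log G(\boldsymbol\omega)|\le C_\varepsilon N^{-1/2}\|\mathbf a\| .$$
*In particular, its gradient and Hessian at $\boldsymbol\omega$ have norm $O(N^{-1/2})$.*

*Proof.* Put $b=\sin^2(\phi/2)$. The integrand lies between $0$ and $e^{-4Vb}$, and equals $\exp(-V\phi^2(1+O(\phi^2)))$ near $0$. Rescaling $\phi$ gives the asymptotic formula.

The perturbation changes the numbers $\omega_k(1-\omega_k)$ by a total absolute amount $E\le2\sqrt N\|\mathbf a\|\le V/2$. Telescoping the product bounds the change in the integrand by $CEb\,e^{-2Vb}$. Its integral is $O(EV^{-3/2})$, so the relative change in $G$ is $O(E/V)$. This proves the inequality, and Cauchy's estimates give the last assertion. ∎

Let $\mathcal Z$ be the space of polynomials of degree at most $N$ vanishing at $-1$. Let $R_*$ minimize $\|R\|$ subject to $\deg R\le N$ and $R(-1)=1$. Then $R_*\perp\mathcal Z$.

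**Lemma 3.** (i) *$R_*$ has simple zeros $\xi_k^*=\sin^2\frac{k\pi}{2N}+O(1/N)$ in $(0,1)$, $k\in[N]$, and*
$$\|R_*\|^2\sim16\pi(1+\sqrt2)^{-4(N+1)}.$$

(ii) *Put $\omega_k^*=1/(1+\xi_k^*)$ and $S_k=R_*/(z-\omega_k^*)$. The $S_k$ form an orthogonal basis of $\mathcal Z$. With $h_k=\|S_k\|^2/\|R_*\|^2$,*
$$h_k\ge N/C,\qquad \sum_{j\ne k}\frac1{h_j(\omega_j^*-\omega_k^*)^2}\le6N. \tag{6}$$

(iii) *There is an absolute constant $\beta>0$ such that every fixed interval $U\subset[0,1]$ satisfies $\liminf_N\int_UR_*^2\,dt/\|R_*\|^2\ge\beta|U|$.*

*Proof.* Put $X=1-2t$, and let $L_k$ be the Legendre polynomials. The reproducing kernel is
$$K(X,Y)=\sum_{k=0}^N(2k+1)L_k(X)L_k(Y)=(N+1)\frac{L_{N+1}(X)L_N(Y)-L_N(X)L_{N+1}(Y)}{X-Y}.$$
Thus $R_*=K(X,3)/K(3,3)$ and $\|R_*\|^2=1/K(3,3)$. The formula
$$L_k(3)\sim(2\pi k)^{-1/2}8^{-1/4}(3+\sqrt8)^{k+1/2}$$
gives the asserted norm.

We use the identities
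$$(1-X^2)L_k'=(k+1)(XL_k-L_{k+1}),\qquad K(X,X)=(N+1)^2L_N^2+(1-X^2)(L_N')^2 .$$
The first gives $L_{k+1}(3)\ge3L_k(3)$, so
$$K(3,3)\le\tfrac98(2N+1)L_N(3)^2\le3NL_N(3)^2 .$$
At the ordered zeros $X_0,\dots,X_N$ of $(1-X^2)L_N'$, we get
$$K(X_j,3)=(N+1)L_N(X_j)\frac{L_{N+1}(3)-X_jL_N(3)}{3-X_j},$$
and the fraction is at least $L_N(3)$. These values alternate in sign, so $R_*$ has one zero between each two consecutive $X_j$. The $X_j$ interlace the zeros of $L_N$, which are $\cos(k\pi/N+O(1/N))$. This proves (i). We also obtain
$$\frac{K(X_j,X_j)K(3,3)}{K(X_j,3)^2}\le3N. \tag{7}$$

Each $S_k$ lies in $\mathcal Z$. Partial fractions give
$$(\omega_j^*-\omega_k^*)\langle S_j,S_k\rangle=\langle R_*,S_j-S_k\rangle=0 .$$
Expand $K$ in the orthogonal basis $R_*,S_1,\dots,S_N$. If $z_j$ corresponds to $X_j$, then (7) becomes
$$1+\sum_k\frac1{h_k(z_j-\omega_k^*)^2}\le3N .$$
Each $\omega_k^*$ is within $C/N$ of some $z_j$, so $h_k\ge N/C$. The two points $z_j$ adjacent to $\omega_k^*$ separate it from all other zeros. Applying the last inequality at these two points proves the second bound in (6).

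Finally, the kernel formula gives
$$\frac{\|R_*\|_{L^2(U)}}{\|R_*\|}\ge\frac{N+1}{4\sqrt{3N}}\big(3\|L_N\|_{L^2(U)}-\|L_{N+1}\|_{L^2(U)}\big).$$
The measures $(2N+1)L_N(1-2t)^2dt$ converge weakly to $dt/(\pi\sqrt{t(1-t)})$. This proves (iii). ∎

We can now determine all local minimizers.

**Theorem 5.** *Fix $\delta>0$. If $\min(m-1,n-1)\ge\delta N$ and $N$ is sufficiently large, then (1) for the Hilbert tensor has exactly $\binom N{m-1}$ local minimizers, all nondegenerate. They are indexed by the sets $I\subset[N]$ of size $m-1$. Uniformly in $I$, their values are*
$$\lambda_I=(1+o(1))\,8\sqrt2\,\pi^2N\sqrt{\sigma_I(1-\sigma_I)}\;(1+\sqrt2)^{-4(N+1)}, \tag{8}$$
*where*
$$\sigma_I=\frac{\sum_{k\in I}v\big(\sin^2\frac{k\pi}{2N}\big)}{\sum_{k\in[N]}v\big(\sin^2\frac{k\pi}{2N}\big)},\qquad v(t)=\frac t{(1+t)^2}.$$

*Proof.* Every polynomial of degree at most $N$ with $R(-1)=1$ can be written as $R=R_*+\sum_k\theta_kS_k$. Put $\rho^2=\sum_k h_k|\theta_k|^2$ and $\rho_0=1/(18\sqrt N)$. For real $\boldsymbol\theta$, we have $\|R\|^2=\|R_*\|^2(1+\rho^2)$.

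*Step 1: zeros near $R_*$.* Let $\boldsymbol\theta$ be complex with $\rho\le\rho_0$, and put $e_k=\min_{j\ne k}|\omega_j^*-\omega_k^*|$. By (6), $|\theta_k|\le\rho\sqrt{6N}\,e_k<e_k/6$. On the disc $|z-\omega_k^*|\le e_k/3$, Cauchy–Schwarz and (6) give
$$|b_k(z)|\le\tfrac32\rho\sqrt{6N}<\tfrac12,\qquad b_k(z):=\sum_{j\ne k}\frac{\theta_j}{z-\omega_j^*}.$$
In this disc, the zeros of the monic polynomial $z^NR$ in $z$ solve
$$(z-\omega_k^*)(1+b_k(z))+\theta_k=0 .$$
By Rouché's theorem there is exactly one, say $\omega_k(\boldsymbol\theta)$. It is holomorphic in $\boldsymbol\theta$, real for real $\boldsymbol\theta$, and within $2|\theta_k|$ of $\omega_k^*$. The discs are disjoint, and
$$\|\boldsymbol\omega(\boldsymbol\theta)-\boldsymbol\omega^*\|\le C\rho/\sqrt N. \tag{9}$$
Hence, for each $I$, real $\boldsymbol\theta$ with $\rho<\rho_0$ gives a chart for (1). Different sets $I$ give disjoint charts.

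*Step 2: one minimizer for each $I$.* By Lemma 3(i), both $V_I=\sum_{k\in I}v(\xi_k^*)$ and $V_{I^c}$ are at least $N/C$. Lemma 2 and (9) give
$$|\Psi_I(\boldsymbol\omega(\boldsymbol\theta))-\Psi_I(\boldsymbol\omega^*)|\le C\rho/N$$
throughout the complex ball $\rho\le\rho_0$. By Cauchy's estimates, on $\rho\le\rho_0/2$ the Hessian of this function, measured in the norm $\rho$, is $O(1/(N\rho_0))=o(1)$.

By (5), $\log\hat f$ is therefore strongly convex on the real ball $\rho\le\rho_0/2$. Comparing its minimum there with its value at the center gives $\log(1+\rho^2)\le C\rho/N$, so $\rho=O(1/N)$. This point is interior, nondegenerate, and the only critical point in the ball. Its value is
$$\lambda_I\sim\|R_*\|^2e^{-\Psi_I(\boldsymbol\omega^*)}\sim4\pi\sqrt{V_IV_{I^c}}\,\|R_*\|^2 .$$
Differentiation verifies that, for $0\le\phi<\pi$,
$$\int_0^\phi v\big(\sin^2\tfrac\psi2\big)d\psi=\frac{\arctan(\sqrt2\tan\frac\phi2)}{2\sqrt2}-\frac{\sin\phi}{2(3-\cos\phi)}. \tag{10}$$
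Letting $\phi\to\pi$ gives $V_I+V_{I^c}\sim N/(4\sqrt2)$, and (8) follows.

It remains to exclude other local minimizers. Let $(P,Q)$ be any local minimizer. By Theorem 1 with $t=e^{-s}$, $P$ and $Q$ have $m-1$ and $n-1$ simple zeros in $(0,1)$.

*Step 3: the zeros do not concentrate at $0$.* Expansion in Legendre polynomials on $[\frac12,1]$ gives an absolute constant $C_0$ with
$$\max_{[0,1]}|S|\le C_0^N\|S\|_{L^2[1/2,1]}\qquad(\deg S\le N).$$
Choose $0<\varepsilon\le\frac18$ with $(8\varepsilon)^{\delta/2}C_0\le\frac12$.

Suppose that $k\ge(m-1)/2$ zeros of $P$ lie in $(0,\varepsilon]$. Move them all to $2\varepsilon$, keeping the leading coefficient. The coefficient norm does not decrease. The product $R=PQ$ becomes $\tilde R=(t-2\varepsilon)^kS$.

On $[2\varepsilon,1]$ we have $|\tilde R|\le(1-\varepsilon)^k|R|$. On $[0,2\varepsilon]$ we have
$$|\tilde R|\le(2\varepsilon)^kC_0^N4^k\|\tilde R\|\le2^{-N}\|\tilde R\| .$$
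So $(1-4^{-N})\|\tilde R\|^2\le(1-\varepsilon)^{2k}\|R\|^2$. For large $N$, this contradicts Theorem 1(iii). Thus at least half the zeros of each factor exceed $\varepsilon$, and Lemma 2 applies to both factors.

*Step 4: the product is close to $R_*$.* Normalize $P(-1)=Q(-1)=1$, and use the zeros of the two factors as coordinates $\boldsymbol\omega$. This is valid even if the factors share a zero. Let $\mathbb E$ denote integration against $R^2dt/\|R\|^2$, and put
$$g_k=\mathbb E\frac1{z-\omega_k},\qquad M_{jk}=\mathbb E\frac1{(z-\omega_j)(z-\omega_k)},\qquad \Lambda=\operatorname{diag}(M_{kk}).$$
Each $M_{kk}$ is at least $1$. The optimality conditions for (5) read
$$-2\mathbf g=\nabla\Psi_I,\qquad 4M-2\Lambda-4\mathbf g\mathbf g^\top-\nabla^2\Psi_I\succeq0 .$$
By Lemma 2, $\|\mathbf g\|^2\le C/N$ and, for large $N$, $4M\succeq\Lambda$.

The polynomials $R/(z-\omega_k)$ have Gram matrix $\|R\|^2M$, so they form a basis of $\mathcal Z$. The orthogonal projection of $R$ onto $\mathcal Z$ is $R-R_*$. Consequently,
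$$\frac{\rho^2}{1+\rho^2}=\mathbf g^\top M^{-1}\mathbf g\le\frac C{N\min_kM_{kk}}. \tag{11}$$
In particular, $\rho\to0$.

Partition $[0,1]$ into intervals of a fixed length $\tau$. Since $\rho\to0$, Lemma 3(iii) shows that each has $\mathbb E$-mass at least $\beta\tau/2$ for large $N$. On the interval containing the $k$-th zero, $|z-\omega_k|\le\tau$. Hence $M_{kk}\ge\beta/(2\tau)$ for every $k$.

As $\tau$ can be arbitrarily small, $\min_kM_{kk}\to\infty$ uniformly over all local minimizers. Now (11) gives $\rho=o(N^{-1/2})$. Every local minimizer thus lies in one of the balls of Step 2, which completes the count. ∎

From Theorem 5, we obtain a biquadratic counterpart of the Widom–Wilf formula.

**Corollary 1.** *Let $\sigma_*=\frac2\pi\big(\arctan\sqrt2-\frac{\sqrt2}3\big)\approx0.308$. The smallest M-eigenvalue of the $n\times n$ biquadratic Hilbert tensor satisfies*
$$\lambda_{\min}\sim16\sqrt2\,\pi^2\sqrt{\sigma_*(1-\sigma_*)}\;n\,(1+\sqrt2)^{4-8n}.$$
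*For large $n$, all but an exponentially small fraction of its $\binom{2n-2}{n-1}$ local minimizers have value greater than $1.08\,\lambda_{\min}$.*

*Proof.* The function $v$ increases on $[0,1]$. So $\sigma_I(1-\sigma_I)$ is smallest when $I$ is the first or last half of $[N]$. For the first half, (10) at $\phi=\pi/2$ gives $\sigma_I\to\sigma_*$. Apply (8).

For uniformly random $I$, the mean of $\sigma_I$ is $\frac12$ and each summand is $O(1/N)$. By Hoeffding's inequality for sampling without replacement, any fixed deviation from $\frac12$ has exponentially small probability. Finally, $1/\big(2\sqrt{\sigma_*(1-\sigma_*)}\big)>1.082$. ∎

## 6 Proximal alternating minimization algorithm

The PAM algorithm of [1, 2] minimizes
$$F_\alpha(\mathbf u,\mathbf v,\mathbf w,\mathbf z)=\mathcal A\mathbf{uvwz}-\alpha\langle\mathbf u,\mathbf w\rangle\langle\mathbf v,\mathbf z\rangle$$
over four unit spheres. It updates the blocks cyclically. The $i$-th update minimizes $F_\alpha$ plus $\gamma_i/2$ times the squared distance to the previous value of that block. We show that this reformulation retains all the nondegenerate local minimizers found above.

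**Theorem 6.** *Let $\mathcal A$ be positive definite, $\alpha\ge\|\mathcal A\|_F$ and $\gamma_i\ge0$. Let $(\mathbf x^*,\mathbf y^*)$ be a nondegenerate local minimizer of (1). Then the PAM sequence converges to $\mathbf t^*=(\mathbf x^*,\mathbf y^*,\mathbf x^*,\mathbf y^*)$ from every feasible point sufficiently close to $\mathbf t^*$. In particular, this holds for every local minimizer in Theorems 3 and 5.*

*Proof.* Its value satisfies $\lambda<\max\hat f\le\alpha$. Put $f_\alpha=f-\alpha\|\mathbf x\|^2\|\mathbf y\|^2\le0$. Write $\mathbf u,\mathbf w=\mathbf x\pm\mathbf x'$ and $\mathbf v,\mathbf z=\mathbf y\pm\mathbf y'$. By partial symmetry,
$$
\begin{aligned}
F_\alpha&=f_\alpha(\mathbf x,\mathbf y)-f_\alpha(\mathbf x',\mathbf y)-f_\alpha(\mathbf x,\mathbf y')+f_\alpha(\mathbf x',\mathbf y')\\
&\ge(\hat f(\mathbf x,\mathbf y)-\alpha)(1-\|\mathbf x'\|^2)(1-\|\mathbf y'\|^2)-\alpha\|\mathbf x'\|^2\|\mathbf y'\|^2 .
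\end{aligned}
$$
Hence $F_\alpha(\mathbf t)-F_\alpha(\mathbf t^*)\ge\|\mathbf t-\mathbf t^*\|^2/C$ near $\mathbf t^*$. So $\mathbf t^*$ is a nondegenerate local minimizer and an isolated critical point.

On its sphere, each subproblem has an affine objective. At $\mathbf t^*$, the coefficient vector is $\lambda-\alpha-\gamma_i<0$ times the current block. Near $\mathbf t^*$, each update is therefore unique and continuous. The map $T$ given by one full sweep fixes $\mathbf t^*$. It strictly decreases $F_\alpha$ at every nearby point it does not fix, and its fixed points are critical.

Choose a small closed ball $B$ about $\mathbf t^*$ on which these properties hold, and a smaller one $B'$ with $T(B')\subset B$. For small $\varepsilon$, the set $\{\mathbf t\in B:F_\alpha(\mathbf t)<F_\alpha(\mathbf t^*)+\varepsilon\}$ lies in $B'$ and is invariant under $T$. Every cluster point $\bar{\mathbf t}$ of an orbit in this set satisfies $F_\alpha(T\bar{\mathbf t})=F_\alpha(\bar{\mathbf t})$. Thus $\bar{\mathbf t}=\mathbf t^*$. ∎

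## 7 Conclusions

A positive definite biquadratic Cauchy tensor can have one local minimizer or exponentially many. For clustered generating vectors, we counted all real M-eigenpairs by Delannoy numbers and determined their indices. For large Hilbert tensors of comparable dimensions, we counted the local minimizers and found their asymptotic values. In the square Hilbert case, almost all of these minimizers are nonglobal, and every one of them attracts PAM locally.

Several questions remain open. Is $\binom{m+n-2}{m-1}$ an upper bound on the number of local minimizers for every positive definite Cauchy tensor? Does the Hilbert tensor have the full Delannoy count in every dimension? Do generating vectors of bounded spread always give exponentially many local minimizers when $m=n$?
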